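# FEATURE EXTRACTION FOR COMPOSITE HYPOTHESIS TESTING WITH SMALL SAMPLES: THE OPTIMAL TRADE-OFF BETWEEN TRAINING AND TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anomalies on an alphabet of size $m$ deviate from the uniform null distribution by at least $\varepsilon$, approximately within an unknown $r$-dimensional space of features. Records of $L$ past anomalies are available, each consisting of $n\ge2$ samples.

How many samples $t^*$ does it take to detect the next anomaly? We answer this question up to constant factors, jointly in all five parameters. Let $f=L/\big(r+mr^2/(n^2\varepsilon^4)\big)$.

(i) If $f$ is below a small constant, then $t^*\asymp\sqrt m/\varepsilon^2$, as if there were no training data.

(ii) If $f$ is above a large constant, then $t^*\asymp\sqrt r/\varepsilon^2+mr^{3/2}/(Ln\varepsilon^4)$, and a polynomial-time algorithm attains this rate.

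The two rates do not meet at the threshold. For short records, a constant-factor increase in $L$ takes $t^*$ from order $\sqrt m/\varepsilon^2$ to order $\sqrt r/\varepsilon^2$.

*Index Terms*— Feature extraction, composite hypothesis testing, small sample, sample complexity, phase transition

## 1. INTRODUCTION

Detecting an arbitrary change of size $\varepsilon$ in a distribution on $m$ symbols takes order $\sqrt m/\varepsilon^2$ samples. If $r$ relevant features are known, order $\sqrt r/\varepsilon^2$ samples suffice. In anomaly detection the features have to be learned from past incidents, which are short and differ from one another.

Huang and Meyn [1] modeled this situation by $L$ training sequences of length $n$, each from its own alternative distribution. They took the relevant features to be a subset of the alphabet, and showed that $n^2L$ governs whether the subset can be recovered exactly. The purpose of recovering features, however, is to improve the test, and useful features need not be single symbols. In [2] the same authors proposed extracting arbitrary functions of the observation from finitely many known alternatives. They left open whether such features work against alternatives that have not been seen.

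In this paper the features are arbitrary functions, they are learned from short sequences, and they are judged by the number $t^*$ of samples needed to detect a new anomaly. The anomalies are drawn from an unknown population, on which no diversity or eigenvalue-gap condition is imposed. There are two contributions:

(i) Hardness result: Below the threshold $L\asymp r+mr^2/(n^2\varepsilon^4)$, no use of the training data improves $t^*$ by more than a constant factor. Above it, $t^*\gtrsim\sqrt r/\varepsilon^2$ and $t^*Ln\gtrsim mr^{3/2}/\varepsilon^4$.

(ii) Achievability result: A reweighted spectral algorithm extracts $O(r)$ features, and a chi-square type test on these features meets the bounds with no logarithmic loss.

Theorem 1 contains both results.

### 1.1. Related work

The rate without training is due to Paninski [3]. The closest work on testing with training is the line on large-alphabet classification, or likelihood-free testing [4, 5]. Gerber and Polyanskiy [6] showed that, for distributions bounded by a multiple of the uniform one, the feasible region is
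$$t\gtrsim1/\varepsilon^2,\qquad n\gtrsim\sqrt m/\varepsilon^2,\qquad nt\gtrsim m/\varepsilon^4 .$$
Kumar, Pote and Scarlett [7] treat unequal training lengths and several hypotheses, up to logarithms. Bell and Kochman [8] treat a Gaussian model. In all of these works, the distribution of the test sequence either is known or has its own training sequence. The product law above reappears in Theorem 1 when $r$ and $L$ are constants. The jump in $t^*$ does not occur in that region.

Low-rank probability matrices are estimated from sparse counts in [9, 10]. The bound of Jain and Orlitsky [10] for $m\times m$ matrices is $O(mr\varepsilon^{-2}\log^2(r/\varepsilon))$ samples. Estimation needs at least order $m$ samples, whereas testing benefits from far fewer. Shared subspaces are learned for regression in [11], with guarantees that depend on task diversity. The condition $Ln^2\varepsilon^4\asymp mr^2$ has the form of the spiked covariance threshold [12], with dimension $m$, sample size $L$ and spike $n\varepsilon^2/r$. To our knowledge, the test sample complexity has not been determined before on either side of it.

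Several techniques are borrowed. The converse uses the conditional second moment method, as in [13]. Grothendieck factorization was applied to sparse random matrices in [14, 10]. Limiting the influence of a few rows on a spectral decomposition is the idea behind the algorithm of [10], and our way of doing so is modeled on Lewis weights [15]. Working with the Gram matrix on the shorter side of the data follows [16].

## 2. MODEL AND DEFINITIONS

Fix an error level $\delta\in(0,1)$ and a constant $B\ge2$, and put $\eta=\min(\delta,1-\delta)/20$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\delta$ and $B$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_V$ for the orthogonal projector onto $V$. Standard concentration and empirical process inequalities are used as in [17].

### 2.1. Composite hypothesis testing

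The null distribution $\pi$ is uniform on $[m]$. For a distribution $\mu$ let $\theta_\mu=\sqrt m(\mu-\pi)$, so that $\|\theta_\mu\|^2=\chi^2(\mu\|\pi)\ge\|\mu-\pi\|_1^2$. A subspace $V\subseteq\mathbb R^m$ of features defines the set of alternatives
$$\Pi(V)=\Big\{\mu:\ \|\mu-\pi\|_1\ge\varepsilon,\quad \max_j\mu(j)\le B/m,\quad \operatorname{dist}(\theta_\mu,V)\le\varepsilon/2\Big\}.\tag{1}$$
The *exact model* requires $\theta_\mu\in V$ in place of the last condition. The setting of [1], with uniform $\pi$, is the exact model with $V$ spanned by coordinate vectors.

Given an i.i.d. test sequence $\boldsymbol Z$ of length $t$, let $\Gamma',\Gamma''$ be the empirical distributions of two disjoint blocks of length $t'=\lfloor t/2\rfloor$. A feature space $\hat V$ of dimension $d$ gives the test
$$\phi_{\hat V}=\mathbb I\Big\{\langle P_{\hat V}\theta_{\Gamma'},P_{\hat V}\theta_{\Gamma''}\rangle>\sqrt{d/\eta}\,/\,t'\Big\}.\tag{2}$$

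**Lemma 1.** *The false alarm probability of $\phi_{\hat V}$ is at most $\eta$. Let $0<\gamma\le1$ and $t\ge C\sqrt d/\gamma$. Then the probability of missing any $\mu\le B/m$ with $\|P_{\hat V}\theta_\mu\|^2\ge\gamma$ is at most $\eta$.*

*Proof.* The covariance of $\theta_{\Gamma'}$ is at most $m\operatorname{diag}(\mu)/t'$. The statistic therefore has mean $\|P_{\hat V}\theta_\mu\|^2$ and variance at most $2B\|P_{\hat V}\theta_\mu\|^2/t'+B^2d/t'^2$. Under $\pi$ its variance is at most $d/t'^2$. Apply Chebyshev's inequality. □

### 2.2. Feature extraction

A *population* $Q$ is a probability measure on distributions. It is *admissible* if it is supported on $\Pi(V)$ for some $V$ of dimension at most $r$. Both $Q$ and $V$ are unknown.

Draw $\mu^{(1)},\dots,\mu^{(L)},\mu$ independently from $Q$. The training data $\boldsymbol Y$ consist of $n$ i.i.d. samples from each $\mu^{(l)}$. The test sequence $\boldsymbol Z$ has marginal $\pi$ under $H0$ and $\mu$ under $H1$.

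Let $t^*$ be the least $t$ for which some randomized rule based on $(\boldsymbol Y,\boldsymbol Z)$ has error probabilities summing to at most $\delta$, for every admissible $Q$. The probabilities include the draws from $Q$. The rule may depend on $(m,r,\varepsilon)$, and it need not have the form (2).

## 3. MAIN RESULTS

Apart from the following assumption, the parameters are arbitrary.

**Assumption 1.** $1\le r\le m/2$, $\ n\ge2$, $\ 0<\varepsilon\le1/20$.

Define
$$f=\frac{L}{r+mr^2/(n^2\varepsilon^4)},\qquad \omega=\frac{Ln\varepsilon^2}{mr}.$$

**Theorem 1.** *There are constants $0<c_*<C_*$ such that, under Assumption 1:*

(i) *If $f\ge C_*$, then*
$$t^*\asymp\frac{\sqrt r}{\varepsilon^2}+\frac{m\,r^{3/2}}{Ln\varepsilon^4}=\frac{\sqrt r}{\varepsilon^2}\Big(1+\frac1\omega\Big).\tag{3}$$
*This rate is attained by the test (2), with $O(r)$ features computed from $\boldsymbol Y$ in polynomial time.*

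(ii) *If $f\le c_*$, then*
$$t^*\asymp\sqrt m/\varepsilon^2.\tag{4}$$

*In the exact model the upper bounds hold as stated, and the lower bounds hold when $\varepsilon^2\log m\le c$.*

Some consequences follow.

(i) For $2\le n\le r/\varepsilon^2$, learning is all-or-nothing. Here $f\ge1$ implies $\omega\ge1$. So below the threshold the training data are of no use, and above it they are as good as knowing $V$, up to constants.

(ii) Training can help when almost every symbol is unseen. Fix $r$ and $\varepsilon$, and let $L\asymp m^{1/2}$. Then $t^*\asymp m^{1/2}$ for $n=cm^{1/4}$, but $t^*\asymp m^{1/4}$ for $n=Cm^{1/4}$. In both cases there are only $O(m^{3/4})$ training samples.

(iii) When $r=o(m)$, the rate $\sqrt r/\varepsilon^2$ requires a total budget $Ln\gtrsim mr/\varepsilon^2$. A budget of this order suffices exactly when $r/\varepsilon^2\lesssim n\lesssim m/\varepsilon^2$. The advantage of longer records observed in [1] thus has a limit in this problem.

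## 4. PROOF OF THE HARDNESS RESULT

We choose $Q$ at random, and let $\mathsf P_0,\mathsf P_1$ be the resulting laws of $(\boldsymbol Y,\boldsymbol Z)$. Every rule has average error sum at least $1-\mathsf{TV}(\mathsf P_0,\mathsf P_1)$. If $Q$ is admissible with probability at least $1-\eta$, a successful rule has average error sum at most $\delta+2\eta$. Hence $\mathsf{TV}(\mathsf P_0,\mathsf P_1)\le10\eta$ implies $t<t^*$.

Second moments are computed from
$$\mathsf E_{\pi^k}\Big[\frac{\mu^k}{\pi^k}\cdot\frac{\mu'^k}{\pi^k}\Big]=(1+\langle\theta_\mu,\theta_{\mu'}\rangle)^k\le e^{k\langle\theta_\mu,\theta_{\mu'}\rangle}.\tag{5}$$

Two of the bounds need only the construction of [3].

**Lemma 2.** *Always $t^*\gtrsim\sqrt r/\varepsilon^2$. If $L\le\eta r$, then $t^*\gtrsim\sqrt m/\varepsilon^2$.*

*Proof.* For $d\le m/2$, take $d$ pairs of blocks in $[m]$, all disjoint and of size $\lfloor m/(2d)\rfloor$. They cover at least half of $[m]$. For $s\in\{\pm1\}^d$, obtain $\mu_s$ by multiplying $\pi$ by $1\pm2\varepsilon s_i$ on the two blocks of pair $i$. These distributions belong to an exact model of dimension $d$. For uniform $s$, (5) gives
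$$\chi^2(\mathsf E_s\mu_s^t\,\|\,\pi^t)\le\exp(8t^2\varepsilon^4/d)-1 .$$

For the first claim, let $Q$ be the law of $\mu_s$ with $d=r$. Then $\boldsymbol Y$ is independent of $\boldsymbol Z$.

For the second, let $Q$ be uniform on $r$ independent copies of $\mu_s$ with $d=\lfloor m/2\rfloor$. With probability at least $1-L/r$, the copy used for $\boldsymbol Z$ is not used in training. In that event $\boldsymbol Z$ has law $\mathsf E_s\mu_s^t$, independently of $\boldsymbol Y$. □

The remaining bounds use a continuous population. Let $p=\lfloor m/2\rfloor$, and let $\varphi(x)$ be $2\varepsilon x$ clipped to $[-\frac12,\frac12]$. Let $U$ be a $p\times r$ standard Gaussian matrix with rows $U_j$. For a unit vector $z\in\mathbb R^r$ put
$$\mu_{U,z}(2j-1)=\frac{1+\varphi(U_jz)}m,\qquad\mu_{U,z}(2j)=\frac{1-\varphi(U_jz)}m,\qquad j\le p .$$
If $m$ is odd, the last symbol has mass $1/m$. Let $Q_U$ be the law of $\mu_{U,z}$ for $z$ uniform on the sphere. Then
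$$\langle\theta_{U,z},\theta_{U',z'}\rangle=\frac2m\sum_{j\le p}\varphi(U_jz)\varphi(U'_jz').$$

We use three known facts, in which $z_1,\dots,z_J$ are independent and uniform on the sphere.

* **(F1)** $\mathsf E\|U\|^2\lesssim m$, and $\mathsf E\|\sum_{l\le J}z_lz_l^\top\|\lesssim J/r$ for $J\ge r$ [17, Ch. 4].
* **(F2)** If $g(z_1,\dots,z_J)$ is $\Lambda$-Lipschitz in the Euclidean norm, and also convex when $r=1$, then $g-\mathsf Eg$ is sub-Gaussian with variance proxy $C\Lambda^2/r$ [18].
* **(F3)** A centered Lipschitz function $S$ of a standard Gaussian vector satisfies $\mathsf Ee^S\le\mathsf Ee^{2\|\nabla S\|^2}$. This follows from the Maurey–Pisier inequality [19].

**Lemma 3.** *There is $c_0>0$ such that, if $r\le c_0m$, then $Q_U$ is admissible with probability at least $1-\eta$.*

*Proof.* Without clipping, the vectors $\theta_{U,z}$ would lie in a subspace $V$ of dimension at most $r$. Clipping occurs only where $|U_jz|>1/(4\varepsilon)\ge5$. Since $m\ge1/c_0$ is large, (1) holds provided that, for all unit $z$,
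$$\frac1p\sum_j\min(|U_jz|,5)\ge0.6,\qquad\Big(\frac1p\sum_j(|U_jz|-5)_+^2\Big)^{1/2}\le\frac14 .$$
Both left sides are $p^{-1/2}$-Lipschitz in $Uz$. For fixed $z$, their means are above $0.79$ and below $0.01$ respectively. Each deviates from its mean by more than $0.05$ with probability at most $2e^{-p/800}$. Take a union bound over a $1/30$-net of size at most $61^r$. The bounds extend to all $z$ on the event $\|U\|\le3\sqrt p$, which fails with probability at most $e^{-p/2}$. □

Below the threshold, the second moment bound for the training data is $e^{cr^2}$, so it does not show that they resemble noise. We get around this by adding order $r^2$ fictitious test sequences and dividing the divergence among them.

**Lemma 4.** *Let $Q=Q_U$ and $L\ge r$. If $Ln^2\varepsilon^4\le cmr^2$ and $t\le c\sqrt m/\varepsilon^2$, then $\mathsf{TV}(\mathsf P_0,\mathsf P_1)\le3\eta$.*

*Proof.* Let $K=\lceil3r^2/\eta^2\rceil$. Generate $L+K$ sequences, the $l$th from $\mu_{U,z_l}$, with length $n_l=n$ for $l\le L$ and $n_l=t$ otherwise. Put $\Sigma=\sum_ln_l^2=Ln^2+Kt^2$. By (F1), for a suitable constant $b$ the event
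$$\mathcal E=\Big\{\|U\|^2\le bm,\ \ \Big\|\sum_ln_l^2z_lz_l^\top\Big\|\le b\Sigma/r\Big\}$$
has probability at least $1-\eta$. Let $\bar{\mathsf P}$ be the law of all the sequences given $\mathcal E$, and let $\bar\pi$ be their law when every sample comes from $\pi$.

Let $(U',\mathbf z')$ be an independent copy of $(U,\mathbf z)$. By (5),
$$1+\chi^2(\bar{\mathsf P}\|\bar\pi)\le4\,\mathsf E[e^S\mathbb I_{\mathcal E'}],\qquad S=\frac2m\sum_{l,j}n_l\,\varphi(U_jz_l)\varphi(U_j'z_l'),$$
where $\mathcal E'$ keeps only the constraints on $U$ and on $\mathbf z'$. Fix such $U$ and $\mathbf z'$.

As a function of $U'$, $S$ is centered because $\varphi$ is odd. By (F3), $\mathsf Ee^S\le\mathsf Ee^{2g^2}$, where
$$g^2=\|\nabla_{U'}S\|_F^2=\frac4{m^2}\sum_j\Big\|\sum_ln_l\,\varphi(U_jz_l)\,\dot\varphi(U'_jz'_l)\,z_l'\Big\|^2$$
and the derivative satisfies $|\dot\varphi|\le2\varepsilon$.

Now fix $U'$ as well, and regard $g$ as a function of $\mathbf z$. The summands indexed by $l$ are independent and centered, so
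$$\mathsf E_{\mathbf z}g^2\le\frac{4(2\varepsilon)^4\,\Sigma\,\|U\|_F^2}{m^2r}\lesssim\frac{\varepsilon^4\Sigma}m .$$
The Lipschitz constant $\Lambda$ of $g$ satisfies
$$\Lambda^2\le\frac{4(2\varepsilon)^4}{m^2}\,\|U\|^2\,\Big\|\sum_ln_l^2z'_lz_l'^\top\Big\|\lesssim\frac{\varepsilon^4\Sigma}{mr}.$$
When $r=1$ we have $\varphi(U_jz_l)=z_l\varphi(U_j)$, so $g$ is a seminorm in $\mathbf z$, and hence convex, with the same Lipschitz bound.

The hypotheses make $\Lambda^2/r\lesssim\varepsilon^4\Sigma/(mr^2)$ as small as we wish. Thus (F2) gives $\mathsf E_{\mathbf z}e^{4(g-\mathsf E_{\mathbf z}g)^2}\le2$. Since $2g^2\le4(\mathsf E_{\mathbf z}g)^2+4(g-\mathsf E_{\mathbf z}g)^2$, we obtain
$$\mathsf{KL}(\bar{\mathsf P}\|\bar\pi)\le\log\big(1+\chi^2(\bar{\mathsf P}\|\bar\pi)\big)\le\log8+C\varepsilon^4\Sigma/m .$$

Under $\bar{\mathsf P}$, the test sequences $\boldsymbol Z^1,\dots,\boldsymbol Z^K$ are exchangeable given $\boldsymbol Y$. The chain rule and convexity give
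$$\mathsf{KL}(\bar{\mathsf P}\|\bar\pi)\ge\sum_{k\le K}\mathsf E\,\mathsf{KL}(\bar{\mathsf P}_{\boldsymbol Z^k|\boldsymbol Y,\boldsymbol Z^{<k}}\|\pi^t)\ge K\,\mathsf{KL}(\bar{\mathsf P}_{\boldsymbol Y,\boldsymbol Z^1}\|\bar{\mathsf P}_{\boldsymbol Y}\times\pi^t).$$
For small $c$, the last divergence is therefore at most
$$\frac{\log8}K+\frac{C\varepsilon^4Ln^2}{mK}+\frac{C\varepsilon^4t^2}m\le2\eta^2 .$$
Pinsker's inequality bounds the corresponding total variation by $\eta$. Removing the conditioning on $\mathcal E$ costs at most $2\eta$. □

Above the threshold, the obstacle is the small amount of information available about each symbol.

**Lemma 5.** *Let $Q=Q_U$ and $L\ge r$. If $t\le c\min(\sqrt m,\sqrt r/\omega)/\varepsilon^2$, then $\mathsf{TV}(\mathsf P_0,\mathsf P_1)\le4\eta$.*

*Proof.* Replace the training data by $\lceil CL\rceil$ sequences with independent Poisson$(n)$ lengths. Each length is at least $n$ with probability at least $1/2$. The original data can thus be simulated with probability at least $1-\eta$, at a cost of $2\eta$ in total variation. Also reveal the training directions $z_l$. At a further cost of $\eta$, (F1) lets us fix them with $\|\sum_lz_lz_l^\top\|\lesssim L/r$.

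Let $\mathbf N_j$ be the vector of counts of the symbols $2j-1$ and $2j$ in the training sequences. The pairs $(U_j,\mathbf N_j)$ are i.i.d. Given $U_j$, the counts are independent Poisson variables with means $\frac nm(1\pm\varphi(U_jz_l))$. Their Fisher information about $U_j$ is, almost everywhere, at most
$$\frac{16n\varepsilon^2}m\sum_lz_lz_l^\top\preceq C\omega I .$$

For a bounded function $g$ of $\mathbf N_j$, put $\bar g(u)=\mathsf E[g\mid U_j=u]$. The Gaussian Poincaré inequality and the Cramér–Rao inequality give
$$\mathsf{Var}\,\bar g\le\mathsf E\|\nabla\bar g\|^2\le C\omega\,\mathsf{Var}\,g .$$
Take $g=\mathsf E[h(U_j)\mid\mathbf N_j]$ with $h$ bounded and centered. Then $\mathsf Eg^2=\mathsf E[h\bar g]$, and Cauchy–Schwarz yields
$$\mathsf E\big[\mathsf E[h(U_j)\mid\mathbf N_j]^2\big]\le C\omega\,\mathsf Eh^2.\tag{6}$$

Let $U,U'$ be conditionally independent draws from the posterior given $\mathbf N$. Let $z,z'$ be fresh uniform directions. By (5),
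$$1+\mathsf E\chi^2(\mathsf P_{\boldsymbol Z|\mathbf N}\|\pi^t)\le\mathsf E\exp\Big(\frac{2t}m\sum_j\varphi(U_jz)\varphi(U_j'z')\Big).\tag{7}$$
Given $z,z'$, the summands are i.i.d. Each is bounded in absolute value by $2\varepsilon^2\big((U_jz)^2+(U'_jz')^2\big)$, so it has sub-exponential norm $O(\varepsilon^2)$. Their mean is
$$q(z,z')=\mathsf E\big[\,\mathsf E[\varphi(U_jz)\mid\mathbf N_j]\ \mathsf E[\varphi(U_jz')\mid\mathbf N_j]\,\big].$$
Since $t\varepsilon^2\le cm$, the expectation in (7) given $z,z'$ is at most $\exp\big(\frac{2p}mtq+Ct^2\varepsilon^4/m\big)$.

The function $q(z,\cdot)$ is odd. It is also $C\omega\varepsilon^2$-Lipschitz, by Cauchy–Schwarz and (6) applied to $\varphi(U_jz)$ and to $\varphi(U_jz')-\varphi(U_jz'')$. Averaging over $z'$ with (F2) bounds (7) by
$$\exp\big(Ct^2\varepsilon^4(\omega^2/r+1/m)\big)\le1+\eta^2 .$$
This contributes at most $\eta$ to the total variation. □

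*Proof of the lower bounds in Theorem 1.* Take $C_*\ge1$. If $f\ge1$, multiplying $L\ge r$ by $Ln^2\varepsilon^4\ge mr^2$ gives $\sqrt r/\omega\le\sqrt m$. So when $r>c_0m$, both (3) and (4) have order $\sqrt r/\varepsilon^2$, and Lemma 2 suffices. Assume now that $r\le c_0m$, so that Lemma 3 applies.

For (3), use Lemma 2 if $\omega\ge1$, and Lemma 5 if $\omega<1$.

For (4), use Lemma 2 if $L\le\eta r$. Otherwise, $f\le c_*\le\eta/2$ forces $Ln^2\varepsilon^4\le2c_*mr^2$. Replacing $L$ by $\max(L,r)\le L/\eta$ cannot increase $t^*$, and Lemma 4 then applies if $c_*$ is small.

For the exact model, Lemma 2 is unchanged. Lemmas 4 and 5 were used only with $L\le m^3/\varepsilon^4$. Condition $Q_U$ on the event that no coordinate is clipped. This changes the average error sum by at most $2(L+1)m\,e^{-1/(32\varepsilon^2)}$, which is below $\eta$ when $\varepsilon^2\log m\le c$. □

## 5. A FEATURE EXTRACTION ALGORITHM

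Lemma 1 with $\hat V=\mathbb R^m$ gives the upper bound in (4). From now on $f\ge C_*$. Set
$$\beta=\frac{\eta^2}{500},\qquad\tau=\frac{\beta\varepsilon^2}r,\qquad\sigma=\frac{\beta\eta\tau}{40},\qquad\nu=\frac1n\sqrt{\frac mL}.$$
A constant $C_1\ge1$, depending only on $\eta$, is fixed in the final proof, and $C_*$ is chosen last. We have $L\ge C_*r$ and $\nu\le\varepsilon^2/(r\sqrt{C_*})$, so $\nu/\sigma$ can be made as small as needed.

Cut each training sequence into blocks of length $n'=\max(1,\lfloor n/3\rfloor)$. Let $\Gamma_i^{(l)}$ be the empirical distribution of block $i$ of sequence $l$, and write $\theta_l=\theta_{\mu^{(l)}}$. Let $H$ and $H_i$ be the $L\times m$ matrices with rows $\theta_l/\sqrt L$ and $\theta_{\Gamma_i^{(l)}}/\sqrt L$. There are two cases.

* **Case 1** ($L\ge C_1m$): put $N=m$, $X=H^\top$ and $X_i=H_i^\top$.
* **Case 2** ($L<C_1m$): put $N=L$, $X=H$ and $X_i=H_i$. Here $1/n\le\sqrt{C_1}\,\nu$, so $n\ge3$ and three blocks are available.

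Let $G=XX^\top$, and estimate it by $\hat G=\frac12(X_1X_2^\top+X_2X_1^\top)$. With sparse counts, noise creates large eigenvalues of $\hat G$, and the algorithm suppresses them by reweighting. A *weight* is an $N\times N$ diagonal matrix $W\succeq I$ with $\operatorname{tr}W\le2N$.

**Algorithm.**

1. Set $W_1=I$. For $s=1,\dots,\lceil2N\log(2N)\rceil$, let $P_s$ project onto the eigenvectors of $W_s^{-1/2}\hat GW_s^{-1/2}$ with eigenvalue above $\tau$. Put $\lambda_s(j)=P_s(j,j)/\operatorname{tr}P_s$, with $0/0=0$, and update the diagonal entries by
$$W_{s+1}(j)=(1-1/N)W_s(j)+1/N+\lambda_s(j).$$
2. Choose one of these $s$ uniformly at random, and set $W=W_s$ and $P=P_s$. Write $P=OO^\top$, where $O$ has orthonormal columns, and put $F=W^{-1/2}O$.
3. Output $\hat V=\operatorname{range}(F)$ in Case 1, and $\hat V=\operatorname{range}(X_3^\top F)$ in Case 2.

By induction, every $W_s$ is a weight. We first show that some unknown weight controls the noise.

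**Lemma 6.** *Given $\mu^{(1)},\dots,\mu^{(L)}$, with probability at least $1-\eta$ there is a weight $W^*$ such that*
$$\tfrac12G-\sigma W^*\preceq\hat G\preceq\tfrac32G+\sigma W^*.\tag{8}$$

*Proof.* Put $E_i=X_i-X$ and $J=(G+\sigma I)^{-1/2}X(E_1+E_2)^\top$. With $u,v$ ranging over $\{\pm N^{-1/2}\}^N$, define
$$\Delta_0=\max_{u,v}u^\top E_1E_2^\top v,\qquad\Delta_1=\max_u\|Ju\| .$$
We claim that
$$\mathsf E\Delta_0\lesssim\nu,\qquad\mathsf E\Delta_1\lesssim\sqrt\nu.\tag{9}$$
Let $x$ range over a $\frac12$-net of the unit sphere of size at most $5^N$, and put $y=X^\top(G+\sigma I)^{-1/2}x$. Then $\|y\|\le1$, and $\Delta_1\le2\max_{u,y}u^\top(E_1+E_2)y$, a maximum of at most $10^N$ terms.

*Case 1.* By Hoeffding's lemma, the coordinates of $E_i^\top u$ are independent, centered and sub-Gaussian with variance proxy $1/(Ln')$. Hence $\mathsf E\Delta_1\lesssim\sqrt{m/(Ln)}\le\sqrt\nu$. Bernstein's inequality for the $L$ independent products in $\langle E_1^\top u,E_2^\top v\rangle$, with a union bound over $4^m$ pairs, gives $\mathsf E\Delta_0\lesssim(\sqrt{Lm}+m)/(Ln)\lesssim\nu$.

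*Case 2.* Since $\|\theta_l\|_\infty\le B/\sqrt m$, we have $\|y\|_\infty\le B/\sqrt{m\sigma}$. Thus $u^\top E_iy$ is a sum of independent centered terms, each bounded by $2B/(Ln'\sqrt\sigma)$, with total variance at most $B/(Ln')$. Bernstein's inequality gives
$$\mathsf E\Delta_1\lesssim n^{-1/2}+1/(n\sqrt\sigma)\lesssim\sqrt\nu,$$
because $1/n\lesssim\nu\le\sigma$.

For $\Delta_0$, let $(Y_a)$ and $(Y'_b)$ list the samples in all first blocks and all second blocks, respectively. Let $l(a)$ be the sequence containing sample $a$. Symmetrizing twice with independent signs $s_a,s'_b$ gives
$$\mathsf E\Delta_0\le\frac{4m}{(Ln')^2}\,\mathsf E\max_{u,v\in\{\pm1\}^L}\sum_{a,b}s_as_b'\,u_{l(a)}v_{l(b)}\,\mathbb I\{Y_a=Y_b'\}.$$
Let $k_j,k_j'$ be the counts of symbol $j$ in the two lists. They are independent, with means at most $d=BLn'/m$. Put $k=\lceil6d+1/\nu\rceil$, and call $j$ *light* if $k_j,k'_j\le k$.

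Restricted to light symbols, the matrix $(\mathbb I\{Y_a=Y'_b\})$ is a direct sum of $k_j\times k_j'$ all-ones blocks. Its operator norm is at most $k$, and its expected squared Frobenius norm is at most $md^2$. Condition on the samples and apply the Hanson–Wright inequality, with a union bound over $4^L$ pairs. The light symbols contribute $O(\sqrt{Lm}\,d+Lk)$ to the expected maximum.

For the other symbols, the Chernoff bound gives $\mathsf E[k_j\mathbb I\{k_j>k\}]\le d\,\mathsf P\{k_j\ge k\}\le d\,2^{-k}$. They therefore contribute at most $2md^22^{-k}$. Altogether,
$$\mathsf E\Delta_0\lesssim\nu+\nu^2k+2^{-k}\lesssim\nu+1/n\lesssim\nu ,$$
which proves (9).

By Markov's inequality, with probability at least $1-\eta$ we have $\Delta_0\le\sigma/4$ and $\Delta_1^2\le\sigma/2$.

Grothendieck's factorization theorem [20] implies the following. If $\max_{u,v}u^\top Av\le\Delta$ over $u,v\in\{\pm N^{-1/2}\}^N$, then there is a diagonal $D\succeq0$ of trace $N$ with $|x^\top Ax|\le2\Delta\,x^\top Dx$ for all $x$. Apply this to $E_1E_2^\top$ and to $J^\top J$, obtaining $D_0$ and $D_1$. For every $x$,
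$$\begin{aligned}|x^\top(\hat G-G)x|&\le|x^\top E_1E_2^\top x|+\tfrac12\|Jx\|^2+\tfrac12x^\top(G+\sigma I)x\\&\le\tfrac12x^\top Gx+\tfrac\sigma2x^\top(I+D_0+D_1)x .\end{aligned}$$
Take $W^*=I+(D_0+D_1)/2$. □

The algorithm does not know $W^*$, but a typical iterate does as well for our purposes.

**Lemma 7.** *Assume (8), and put $\Omega=W+W^*$ and $T=F^\top X$. With probability at least $1-\eta$ over $s$, we have $\operatorname{rank}P\le2r/\beta$ and*
$$\Omega^{-1/2}X=\mathcal AT+\mathcal R,\tag{10}$$
*where $\|\mathcal A\|\le1$ and the $r$ largest squared singular values of $\mathcal R$ sum to at most $5\beta\varepsilon^2$.*

*Proof.* Define
$$\Phi_s=\sum_jW^*(j)\log W_s(j),\qquad\rho_s=\sum_j\lambda_s(j)\frac{W^*(j)}{W_s(j)} .$$
The update satisfies
$$\log\frac{W_{s+1}(j)}{W_s(j)}\ge\log\Big(1-\frac1N\Big)+\log\Big(1+\frac{\lambda_s(j)}{W_s(j)}\Big)\ge-\frac2N+\frac{\lambda_s(j)}{2W_s(j)}.$$
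Hence $\Phi_{s+1}-\Phi_s\ge\rho_s/2-4$. Since $0\le\Phi_s\le2N\log(2N)$, the average of $\rho_s$ is at most $10$. Put $D=W^{-1}W^*$ and $R=\operatorname{rank}P$. With probability at least $1-\eta$,
$$\operatorname{tr}(PD)=R\rho_s\le10R/\eta.\tag{11}$$

Let $M=W^{-1/2}X$. By (1), $M$ is within Frobenius distance $\varepsilon/2$ of a matrix of rank at most $r$. So $MM^\top$ has at most $r+3\varepsilon^2/(4\tau)\le r/\beta$ eigenvalues above $\tau/3$. Consider a unit vector $x\in\operatorname{range}(P)$ orthogonal to the corresponding eigenvectors. The upper bound in (8) gives $\tau\le\tau/2+\sigma x^\top Dx$. Summing over an orthonormal basis of such vectors,
$$(R-r/\beta)\,\frac\tau{2\sigma}\le\operatorname{tr}(PD)\le\frac{10R}\eta .$$
As $\tau/(2\sigma)\ge20/\eta$, this gives $R\le2r/\beta$.

Identity (10) holds with $\mathcal A=(I+D)^{-1/2}O$ and $\mathcal R=(I+D)^{-1/2}(I-P)M$. The lower bound in (8) gives
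$$(I-P)MM^\top(I-P)\preceq2\tau I+2\sigma(I-P)D(I-P).$$
The matrix $(I+D)^{-1/2}(I-P)D^{1/2}$ is a contraction minus $\mathcal Y=(I+D)^{-1/2}PD^{1/2}$. Therefore
$$\mathcal R\mathcal R^\top\preceq(2\tau+4\sigma)I+4\sigma\mathcal Y\mathcal Y^\top .$$
By (11), $4\sigma\|\mathcal Y\|_F^2\le4\sigma\operatorname{tr}(PD)\le2r\tau$. The $r$ largest eigenvalues of $\mathcal R\mathcal R^\top$ thus sum to at most $5r\tau=5\beta\varepsilon^2$. □

*Proof of the achievability result in Theorem 1.* Work on the events of Lemmas 6 and 7, so that $\dim\hat V\le2r/\beta$. Note that $\Omega\succeq2I$ and $\operatorname{tr}\Omega\le4N$. In each case we first treat the training anomalies and then pass to a new one, $\theta=\theta_\mu$.

*Case 1.* Let $P'$ project onto $\Omega^{-1/2}V$. Cauchy–Schwarz and (1) give
$$\|\Omega^{-1/2}\theta_l\|^2\ge\frac{\|\theta_l\|_1^2}{4m}\ge\frac{\varepsilon^2}4,\qquad\|(I-P')\Omega^{-1/2}\theta_l\|^2\le\frac{\varepsilon^2}8 .$$
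Let $\mathcal R_l$ be column $l$ of $\mathcal R$. Then (10) yields
$$\varepsilon/\sqrt8\le\|P'\Omega^{-1/2}\theta_l\|\le\|F^\top\theta_l\|+\sqrt L\,\|P'\mathcal R_l\| .$$
Since $\|P'\mathcal R\|_F^2\le5\beta\varepsilon^2$, the last term exceeds $\varepsilon/10$ for at most a fraction $500\beta\le\eta$ of the indices. For all other $l$, we have $\|F^\top\theta_l\|\ge\varepsilon/4$.

The slabs $\{\theta:|\langle v,\theta\rangle|\le\eta\varepsilon/4\}$, $v\in\mathbb R^m$, form a class of VC dimension $O(m)$. The largest difference between their $Q$-probabilities and their empirical frequencies has mean $O(\sqrt{m/L})$. Choose $C_1$ so that this difference is at most $\eta$ with probability at least $1-\eta$.

For a standard Gaussian vector $g$, the function
$$h(\theta)=\mathsf P_g\{|\langle Fg,\theta\rangle|\le\eta\varepsilon/4\}$$
is an average of indicators of slabs. It is at most $\eta$ when $\|F^\top\theta\|\ge\varepsilon/4$, and at least $1/2$ when $\|F^\top\theta\|\le\eta\varepsilon/4$. Hence
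$$Q\{\|F^\top\theta\|\le\eta\varepsilon/4\}\le2\,\mathsf E_Qh\le2\Big(\frac1L\sum_lh(\theta_l)+\eta\Big)\le6\eta .$$
Because $\|F\|\le1$, we have $\|P_{\hat V}\theta\|\ge\|F^\top\theta\|$. So $\|P_{\hat V}\theta\|^2\gtrsim\varepsilon^2$ with overall probability at least $1-9\eta$.

*Case 2.* Define
$$S=\tau(T^\top T+\tau I)^{-1},\qquad A=I-S=T^\top(TT^\top+\tau I)^{-1}T,$$
and let $P'$ project onto $S^{1/2}V$. Multiply (10) on the right by $S^{1/2}P'$, a contraction of rank at most $r$. Since $\|TS^{1/2}\|^2\le\tau$,
$$\frac1L\sum_l\frac{\|P'S^{1/2}\theta_l\|^2}{\Omega(l)}\le\big(\sqrt{r\tau}+\sqrt{5r\tau}\big)^2\le11\beta\varepsilon^2 .$$
By Cauchy–Schwarz, the average of $\|P'S^{1/2}\theta_l\|$ is at most $\sqrt{44\beta}\,\varepsilon\le\eta\varepsilon/2$. Also $\|(I-P')S^{1/2}\theta_l\|\le\varepsilon/2$ by (1). So for all but a fraction $\eta$ of the indices, $\theta_l^\top S\theta_l\le\varepsilon^2/2$, and hence $\theta_l^\top A\theta_l\ge\|\theta_l\|^2/2$.

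Let $\psi$ equal $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$, and be linear in between. The quantity $\theta^\top A\theta/\|\theta\|^2$ is the inner product of $A$ with a matrix of unit Frobenius norm, and $\|A\|_F^2\le2r/\beta$. Consider the largest difference, over all matrices $A$ in this ball, between the $Q$-mean and the empirical mean of $\psi(\theta^\top A\theta/\|\theta\|^2)$. By symmetrization and contraction, its expectation is $O(\sqrt{r/(\beta L)})$. Since $L\ge C_*r$, with probability at least $1-\eta$ we get
$$Q\{\theta^\top A\theta\le\|\theta\|^2/4\}\le2\eta .$$

Now condition on everything except the third blocks and the test sequence, and suppose that $\alpha=\theta^\top A\theta\ge\|\theta\|^2/4$. For $a=(TT^\top+\tau I)^{-1}T\theta$,
$$\langle\theta,T^\top a\rangle=\|T^\top a\|^2+\tau\|a\|^2=\alpha .$$
The vector $v=X_3^\top Fa$ lies in $\hat V$. It has mean $T^\top a$, and covariance at most
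$$\frac{B\|Fa\|^2}{Ln'}I\preceq\frac{B\alpha}{Ln'\tau}I .$$
Consequently,
$$\mathsf{Var}\langle\theta,v\rangle\le\frac{4B\alpha^2}{Ln'\tau},\qquad\mathsf E\|v\|^2\le\alpha\Big(1+\frac{Bm}{Ln'\tau}\Big)\lesssim\alpha\Big(1+\frac1\omega\Big).$$
The condition $f\ge C_*$ implies $Ln\tau\ge\beta C_*$. By the Chebyshev and Markov inequalities, with conditional probability at least $1-2\eta$ we have $\langle\theta,v\rangle\ge\alpha/2$ and $\|v\|^2\lesssim\alpha(1+1/\omega)$. So, with overall probability at least $1-7\eta$,
$$\|P_{\hat V}\theta\|^2\ge\frac{\langle\theta,v\rangle^2}{\|v\|^2}\gtrsim\frac{\varepsilon^2}{1+1/\omega}.$$

In both cases, Lemma 1 with $t\ge C\sqrt r\,(1+1/\omega)/\varepsilon^2$ gives an error sum of at most $11\eta\le\delta$. □

## 6. CONCLUSIONS AND DISCUSSIONS

The value of past anomalies for detecting a new one is governed by two quantities. Once $L\gtrsim r$, the number $Ln^2$ of pairs of samples within records decides whether training helps at all. The total number $Ln$ of samples then decides how much it helps.

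The upper bounds extend to any known null distribution $\pi$. Goldreich [21] gives a Markov kernel that maps $\pi$ to the uniform distribution on $[6m]$ and reduces the $\ell_1$ distance from $\pi$ by a factor of at most three. A kernel is linear, preserves the bound $\mu\le B\pi$, and contracts the $\chi^2$ norm. The algorithm therefore applies whenever $\mu\le B\pi$ and $\mu-\pi$ is within $\varepsilon/6$ of an $r$-dimensional space in that norm.

Three questions are not settled here.

* The threshold is located only within the constant-factor window $c_*<f<C_*$.
* For the exact model, Lemmas 4 and 5 have been transferred only when $\varepsilon^2\log m\le c$. The model (1) needs no such condition.
* The lower bounds concern the worst feature space. Prior knowledge of its form, such as the coordinate structure in [1], can lower the threshold.
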